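\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\qed{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\sc\Large An Erd\H{o}s--R\'enyi law for universal prediction\\[3pt] of Gaussian time series}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Universal prediction strategies are consistent when their errors are averaged over the whole past. We determine how short the averaging window can be for the class of all zero-mean stationary ergodic Gaussian processes, with no mixing or spectral condition. For nondecreasing $w_n$, the mean squared distance between the last $w_n$ forecasts and the conditional expectations can be made to vanish almost surely, throughout the class, if and only if $w_n/\ln n\to\infty$. One strategy works for all such windows. In general, the infimum of the universal bounds on the upper limit of this distance is $2L^*\limsup_n(\ln n)/w_n$, where $L^*$ is the innovation variance. The construction rests on a forecaster for Fourier coefficients of measures of bounded total variation whose total squared error does not grow with the horizon.
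\end{abstract}

\section{Introduction}

The theory of universal prediction contains two classical facts that point in opposite directions. When errors are averaged from the beginning of time, one strategy predicts every bounded stationary ergodic process as well as if its law were known (Algoet \cite{Algoet}, Gy\"orfi and Lugosi \cite{GL}; for unbounded processes see \cite{GO,BBGO,MW11}). When errors are not averaged at all, no strategy does so, even for binary processes (Bailey \cite{Bailey}, Ryabko \cite{Ryabko}; see also \cite{GMY}). A user of forecasts usually cares about something in between, namely how well the method has been doing lately. Biau, Bleakley, Gy\"orfi and Ottucs\'ak \cite{BBGO}, for instance, prove theorems about the cumulative error, but in their experiments they also score each method on its last $50$ forecasts. We study this second criterion for Gaussian processes.

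Let $\G$ be the class of real, zero-mean, stationary and ergodic Gaussian processes $\{Y_t\}_{-\infty}^\infty$. A strategy is a sequence $g$ of measurable functions $g_t:\R^{t-1}\to\R$. We also write $g_t$ for the forecast $g_t(Y_1^{t-1})$. Put
\[
m_t=\E\{Y_t\mid Y_1^{t-1}\},\qquad L^*=\E\big\{(Y_0-\E\{Y_0\mid Y_{-\infty}^{-1}\})^2\big\}.
\]
For $1\le w\le n$, the prediction error and the estimation error of the last $w$ forecasts are
\[
L_{n,w}(g)=\frac1w\sum_{t=n-w+1}^n(g_t-Y_t)^2,\qquad
R_{n,w}(g)=\frac1w\sum_{t=n-w+1}^n(g_t-m_t)^2 .
\]
The usual cumulative error is $L_n(g)=L_{n,n}(g)$. A \emph{window sequence} is a nondecreasing sequence of integers with $1\le w_n\le n$.

\begin{defi}
A strategy $g$ is locally consistent for the window sequence $\{w_n\}$ if, for each process in $\G$,
\[
L_{n,w_n}(g)\to L^*\quad\mbox{and}\quad R_{n,w_n}(g)\to0\qquad\mbox{almost surely}.
\]
\end{defi}

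For $w_n=n$, such strategies were given by Gy\"orfi and Lugosi \cite{GL} and, in a simpler form, in \cite[Theorem 2.5 and Corollary 2.1]{BBGO}. At the other extreme, \cite{BBGO} asks whether some strategy has $R_{n,1}(g)\to0$ almost surely throughout $\G$. Gy\"orfi and Sancetta \cite{GS} devote a paper to this question. Sch\"afer \cite{Schafer} obtained the convergence under additional conditions on the process, and Morvai and Weiss \cite{MW05} studied estimation along stopping times. We know of no earlier result covering all of $\G$ with windows $w_n=o(n)$. Interval regret bounds, as in \cite{DGS}, do not supply one. They compare a strategy with fixed experts, and the error of a fixed predictor of finite order may be small on average without being small on every short window.

The purpose of this paper is to locate the boundary exactly. We prove that local consistency is possible if and only if $w_n/\ln n\to\infty$. This is the condition under which, by the law of Erd\H{o}s and R\'enyi \cite{ER}, moving averages of squared Gaussian white noise converge. Thus ignorance of the process imposes no further restriction on the window, however long the memory and even when the spectrum is singular. We also find the constant at the boundary. For each $\eps>0$, one strategy satisfies, almost surely for every process in $\G$ and uniformly in $w\le n$,
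\[
\sum_{t=n-w+1}^n(g_t-m_t)^2\le(2+\eps)L^*\ln n+o(w+\ln n),
\]
and no strategy achieves this with a constant below $2$. As a by-product, the case $w_n=1$ of the lower bound answers the question of \cite{BBGO} in the negative.

Section 2.1 introduces a forecaster for individual sequences, and Section 2.2 builds the universal strategy from it. The lower bound is stated in Section 2.3 and the resulting law for windows in Section 2.4. All proofs are collected in Section 3.

\section{Locally consistent prediction strategies}

For real sequences on a finite interval $I$ of integers, $\ip{\cdot}{\cdot}_I$ and $\|\cdot\|_I$ are the Euclidean inner product and norm. The subscript is dropped when $I$ is clear. For a real Laurent polynomial $F$, we write $F[k]$ for the coefficient of $z^k$, $\|F\|_2$ for the Euclidean norm of the coefficients, and $\|F\|_\infty$ for the maximum modulus on $|z|=1$. We set $F^*(z)=F(1/z)$.

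\subsection{A tracking forecaster}

For a sequence $x$ on $I$, let
\[
\|x\|_*=\sup\Big\{\sum_{t\in I}c_tx_t:\ c\in\R^I,\ \Big\|\sum_{t\in I}c_tz^t\Big\|_\infty\le1\Big\}.
\]
This norm is invariant under translation of $I$ and does not increase under restriction to a subinterval. If the $x_t$ are Fourier coefficients of a measure, then $\|x\|_*$ is at most its total variation.

The \emph{tracker} has two parameters, $S>0$ and $\kappa\ge1$. Put $\mu=1/(6\kappa^2S)$, $P_0=0$ and $Q_0=1$. At time $t=1,2,\ldots$ the tracker forecasts $y_t$ by
\[
p_t=-\sum_{k=1}^{t-1}Q_{t-1}[k]\,u_{t-k}.
\]
After seeing $y_t$, it sets $r_t=y_t-p_t$ and $u_t=p_t+\kappa r_t$, and updates
\begin{equation}\label{rec}
P_t=P_{t-1}+\mu r_tz^tQ_{t-1}^*,\qquad Q_t=Q_{t-1}-\mu r_tz^tP_{t-1}^* .
\end{equation}

\begin{theo}\label{th:track}
Let $x$ and $y$ be real sequences on $\{1,\ldots,T\}$ with $\|y-x\|\le S$ and $\|x\|_*\le S/(12\kappa^3)$. Then, whatever the value of $T$,
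\[
\|y-p\|\le2S\qquad\mbox{and}\qquad\ip{y-p}{x-p}\le6S^2/\kappa .
\]
\end{theo}

For large $\kappa$, the second bound is nearly the obtuse angle property of a projection of $y$ on a convex set containing $x$, although $p_t$ uses only $y_1^{t-1}$.

\begin{rem}
Let $y_t=\ip{a}{W^tb}$, where $W$ is an unknown contraction of a Hilbert space and $\|a\|\|b\|\le1$. Von Neumann's inequality gives $\|y\|_*\le1$. With $\kappa=1$ and $S=12$ we obtain $\sum_{t=1}^\infty(y_t-p_t)^2\le576$, in any dimension.
\end{rem}

Recursion (\ref{rec}) itself is classical. It generates the Rudin--Shapiro polynomials and the $SU(2)$ nonlinear Fourier transform (see Alexis and Thiele \cite{AT}), and Fournier \cite{Fournier} used a recursion of this kind to interpolate lacunary coefficients. Here it is driven by the forecast errors. Online regression on $\ell^1$ balls \cite{GY}, applied to a grid of frequencies, addresses the same signals. Its bounds involve the logarithm of the grid size, a factor we cannot afford. Filters adapting to unknown harmonic structure also appear in Juditsky and Nemirovski \cite{JN}. The form of our second inequality was suggested by the $H^\infty$ optimality of the LMS filter (Hassibi, Sayed and Kailath \cite{HSK}).

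\subsection{Block-based prediction strategy}

We use one earlier result on universal prediction: there is a strategy $g^0$ with $L_n(g^0)\to L^*$ almost surely for every process in $\G$ (\cite{GL}, \cite[Theorem 2.5]{BBGO}). It serves only to estimate $L^*$. Let $\tilde h^{(1)},\tilde h^{(2)},\ldots$ enumerate the linear predictors of finite order with rational coefficients, observations before time $1$ being replaced by $0$.

Fix $\eps\in(0,1]$ and put $c_\eps=10/\eps$. Cut the time axis into blocks
\[
B_b=\{t_b+1,\ldots,t_{b+1}\},\qquad t_1=0,\quad t_{b+1}=t_b+\ell_b,\quad\ell_b=\lceil\eps\ln(t_b+2)\rceil .
\]
On $B_1$ we predict $0$. For $b\ge2$, let $\hat L_b=L_{t_b}(g^0)$. For each \emph{level} $j\le b$, define
\[
\eta_j=\frac{\eps2^{-j}}{64},\quad S_b^2=c_\eps(\hat L_b+1)\ell_b,\quad
\kappa_{j,b}=\frac{12c_\eps(\hat L_b+1)}{\eta_j},\quad\delta_{j,b}=(12\kappa_{j,b}^3)^{-2}.
\]
Let $i=i(j,b)$ be the least $i\le b$ with $L_{t_b}(\tilde h^{(i)})\le\hat L_b+\delta_{j,b}/2$, or $1$ if there is none. For $\tau\in B_b$, start a tracker with parameters $S_b,\kappa_{j,b}$ at time $\tau$, and feed it the residuals $Y_t-\tilde h^{(i)}_t$. Its forecasts $p_t$ define the expert
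\[
h^{(j,\tau)}_t=\tilde h^{(i)}_t+p_t,\qquad\tau\le t\le t_{b+1}.
\]
We write $h^{(j)}$ for the expert started at the beginning of the block.

The experts are combined by a sequential variant of Lepski's method \cite{Lepski}: a fine level is followed until it strays too far from a coarser one. On $B_b$ let $g^{(b)}=h^{(b)}$. For $j=b-1,\ldots,1$, let $\tau_j$ be the first $t\in B_b$ such that
\[
\sum_{s=t_b+1}^t\big(g^{(j+1)}_s-h^{(j)}_s\big)^2>2^{-j}\ell_b ,
\]
with $\tau_j=\infty$ if there is none, and set
\[
g^{(j)}_t=g^{(j+1)}_t\ \mbox{ for }t<\tau_j,\qquad g^{(j)}_t=h^{(j,\tau_j)}_t\ \mbox{ for }t\ge\tau_j .
\]
The event $\{\tau_j\le t\}$ is determined by $Y_1^{t-1}$, so these are legitimate forecasts. Our strategy is $g^\eps=g^{(1)}$. It does not depend on any window length.

\begin{theo}\label{th:upper}
For every process in $\G$, almost surely, the following holds. For each $\gamma>0$, all sufficiently large $n$ and all $1\le w\le n$,
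\[
\sum_{t=n-w+1}^n(g^\eps_t-m_t)^2\le(2+\eps)L^*\ln n+\gamma(w+\ln n).
\]
\end{theo}

\subsection{Limits to local prediction}

Integrals over $[-\pi,\pi]$ are taken with respect to $d\omega/2\pi$. Let $\mathcal S$ be the space of even functions $f>0$ with $f,\ln f\in L^1$. It is complete under the metric
\[
\varrho(f,f')=\|f-f'\|_1+\|\ln f-\ln f'\|_1 .
\]
The Gaussian process with spectral density $f\in\mathcal S$ is mixing, so it belongs to $\G$. We denote its law by $\Pb_f$. By the Kolmogorov--Szeg\H{o} formula, it has $L^*=\exp\int\ln f>0$. Define the largest short burst of error near time $n$ by
\[
Z_n(g)=\max\big\{\|g-m\|_I^2:\ I\subset(n/2,n]\mbox{ an interval},\ |I|=\lceil\sqrt{\ln n}\,\rceil\big\}.
\]

\begin{theo}\label{th:lower}
Let $g$ be any strategy and $\mathcal N$ any infinite set of positive integers. For all $f$ in a dense $G_\delta$ subset of $\mathcal S$,
\[
\limsup_{n\to\infty,\ n\in\mathcal N}\frac{Z_n(g)}{\ln n}\ge2L^*\qquad\Pb_f\mbox{-almost surely}.
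\]
\end{theo}

\subsection{The law for windows}

For $\lambda\ge0$, let $\xi(\lambda)\ge1$ solve $\xi-1-\ln\xi=2\lambda$, and let $\xi(\infty)=\infty$. This is the Erd\H{o}s--R\'enyi constant for moving averages of independent $\chi^2_1$ variables.

\begin{theo}\label{th:law}
Let $\{w_n\}$ be a window sequence and $\lambda=\limsup_n(\ln n)/w_n$.
\begin{itemize}
\item[(a)] If $\lambda<\infty$, then for every process in $\G$, almost surely,
\[
\limsup_nR_{n,w_n}(g^\eps)\le(2+\eps)\lambda L^*,\qquad
\limsup_nL_{n,w_n}(g^\eps)\le(1+3\eps\lambda)\xi(\lambda)L^* .
\]
\item[(b)] For every strategy $g$ there is a process in $\G$ with $L^*>0$ such that
\[
\limsup_nR_{n,w_n}(g)\ge2\lambda L^*\quad\mbox{almost surely}.
\]
\item[(c)] For every strategy $g$ and every process in $\G$ with $L^*>0$,
\[
\limsup_nL_{n,w_n}(g)\ge\xi(\lambda)L^*\quad\mbox{almost surely}.
\]
\end{itemize}
\end{theo}

\begin{cor}\label{cor}
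If a window sequence satisfies $w_n/\ln n\to\infty$, then $g^\eps$ is locally consistent for it. For any other window sequence, no strategy achieves either $R_{n,w_n}(g)\to0$ or $L_{n,w_n}(g)\to L^*$ almost surely throughout $\G$.
\end{cor}

At the critical windows $w_n\sim c\ln n$, the two criteria behave differently. Part (c) binds even a forecaster who knows the process, so universality costs arbitrarily little in the upper limit of the prediction error. In the estimation error it costs $2L^*/c$. We do not know whether one strategy attains these constants with $\eps=0$. The results are asymptotic, and we make no claim about small samples.

\section{Proofs}

Write $e_t=Y_t-m_t$ and $v_k=\E\{(Y_0-\E\{Y_0\mid Y_{-k}^{-1}\})^2\}$. Then $v_k\downarrow L^*$. The variable $e_t$ is normal with variance $v_{t-1}$ and is independent of $Y_1^{t-1}$.

\subsection{Proof of Theorem \ref{th:track}}

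By induction, $P_t$ contains only the powers $z,\ldots,z^t$, and $Q_t-1$ only the powers $z,\ldots,z^{t-1}$. On the unit circle the cross terms arising from (\ref{rec}) cancel. Hence, with $\rho_t^2=\sum_{s\le t}r_s^2$,
\[
|P_t|^2+|Q_t|^2=\prod_{s\le t}(1+\mu^2r_s^2)\le e^{\mu^2\rho_t^2}.
\]
Since $\|Q_t\|_2\ge Q_t[0]=1$ and $e^a-1\le ae^a$, it follows that
\begin{equation}\label{norms}
\|P_t\|_\infty,\ \|Q_t\|_\infty\le e^{\mu^2\rho_t^2/2},\qquad\|P_t\|_2\le\mu\rho_te^{\mu^2\rho_t^2/2}.
\end{equation}
The definition of $p_t$ gives $\sum_{k\ge0}Q_{t-1}[k]u_{t-k}=u_t-p_t=\kappa r_t$. Therefore, by (\ref{rec}) and induction,
\[
\sum_{s\le t}P_t[s]u_s=\mu\kappa\rho_t^2 .
\]
Put $d=p-x$, so that $u=x+(\kappa r+d)$. Taking norms on $\{1,\ldots,t\}$ and using (\ref{norms}), we get
\[
\kappa\rho_t^2e^{-\mu^2\rho_t^2/2}\le\frac{\|x\|_*}{\mu}+\rho_t\|\kappa r+d\|
\le\frac{S^2}{2\kappa}+\frac{\kappa\rho_t^2}2+\frac{\|\kappa r+d\|^2}{2\kappa}.
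\]
Expanding the square and using $e^{-a}\ge1-a$ yields
\begin{equation}\label{angle}
-2\ip rd\le\frac{S^2+\|d\|^2}{\kappa}+\kappa\mu^2\rho_t^4 .
\end{equation}
Now $r+d=y-x$, so $\rho_t^2+2\ip rd+\|d\|^2\le S^2$. Together with (\ref{angle}) and $\kappa\ge1$, this gives
\begin{equation}\label{gap}
\rho_t^2(1-\kappa\mu^2\rho_t^2)\le2S^2 .
\end{equation}

We show by induction that $\rho_t\le2S$. Suppose $\rho_{t-1}\le2S$. Since $u_s=y_s+(\kappa-1)r_s$,
\[
r_t=\sum_{k\ge0}Q_{t-1}[k]\big(x_{t-k}+(y-x)_{t-k}\big)+(\kappa-1)\sum_{k\ge1}Q_{t-1}[k]r_{t-k}.
\]
By (\ref{norms}), $|r_t|\le e^{1/18}(\|x\|_*+S+2(\kappa-1)S)\le3\kappa S$. Thus $\rho_t^2\le13\kappa^2S^2$ and $\kappa\mu^2\rho_t^2\le13/36<1/2$. Now (\ref{gap}) gives $\rho_t\le2S$.

Finally, $\|d\|\le\|r\|+S\le3S$. So (\ref{angle}) at $t=T$ gives
\[
\ip{y-p}{x-p}=-\ip rd\le\frac{5S^2}\kappa+\frac{2S^2}{9\kappa^3}\le\frac{6S^2}{\kappa}.
\]
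\qed

\subsection{Proof of Theorem \ref{th:upper}}

For forecasts $h$ on an interval $I$, put
\[
\Delta_I(h)=\ip{Y-h}{m-h}_I,\qquad\Lambda_I(h)=\ip{e}{h-m}_I-\tfrac12\|h-m\|_I^2 .
\]
Expanding the squares gives the identities
\begin{align}
\|h-m\|_I^2&=2\Lambda_I(h)+2\Delta_I(h),\label{id1}\\
\|Y-h\|_I^2+\|h-m\|_I^2&=\|e\|_I^2+2\Delta_I(h).\label{id2}
\end{align}
The tracker will control $\Delta$, and a supermartingale will control $\Lambda$. The two lemmas below deal with $\Delta$.

\begin{lem}\label{lem:level}
Fix $j$. Almost surely, for all large $b$, we have $\|e\|_{B_b}^2\le c_\eps v_{t_b}\ell_b$ and
\[
\Delta_I(h^{(j,\tau)})\le\eta_j\ell_b\qquad\mbox{for every interval }I=\{\tau,\ldots,\tau'\}\subset B_b .
\]
\end{lem}

\noindent{\bf Proof.} Chernoff's bound gives
\begin{equation}\label{chi}
\Pb\{\chi^2_{\ell_b}>c_\eps\ell_b\}\le2^{\ell_b/2}e^{-c_\eps\ell_b/4}\le(t_b+2)^{-2}.
\end{equation}
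These probabilities are summable, which proves the bound on $\|e\|_{B_b}$.

For $t\in B_b$ let $\bar m_t=\E\{Y_t\mid Y_{t-t_b}^{t-1}\}$. Then $\E(m_t-\bar m_t)^2=v_{t_b}-v_{t-1}\le v_{t_b}-v_{t_{b+1}}$. Hence $\sum_b\E\|m-\bar m\|_{B_b}^2/\ell_b\le v_0$, and almost surely
\begin{equation}\label{freeze}
\|m-\bar m\|_{B_b}^2=o(\ell_b).
\end{equation}
Both $v_{t_b}$ and $\hat L_b$ tend to $L^*$. It follows that $\|Y-\bar m\|_{B_b}\le S_b$ for large $b$.

Let $L^{(i)}$ be the stationary mean squared error of $\tilde h^{(i)}$. Then $\inf_iL^{(i)}=L^*$, and $L_n(\tilde h^{(i)})\to L^{(i)}$ by the ergodic theorem. Fix $i$, and let $t_b$ exceed the order of $\tilde h^{(i)}$. On $B_b$, the sequence $x^{(i)}=\bar m-\tilde h^{(i)}$ is a segment of a stationary Gaussian process. Its spectral measure $\nu$ has total mass $L^{(i)}-v_{t_b}\le L^{(i)}-L^*$. If $\Sigma$ is the covariance matrix of the segment and $\|\sum c_tz^t\|_\infty\le1$, then
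\[
\|\Sigma^{1/2}c\|^2=\int\Big|\sum c_te^{\mathrm it\omega}\Big|^2\nu(d\omega)\le L^{(i)}-L^* .
\]
The segment is distributed as $\Sigma^{1/2}\zeta$ with $\zeta$ standard normal in $\R^{\ell_b}$, and by Cauchy--Schwarz $\|\Sigma^{1/2}\zeta\|_*^2\le(L^{(i)}-L^*)\|\zeta\|^2$. By (\ref{chi}), almost surely, for each $i$ and all large $b$,
\begin{equation}\label{star}
\|x^{(i)}\|_*^2\le c_\eps(L^{(i)}-L^*)\ell_b .
\end{equation}

The numbers $\delta_{j,b}$ converge almost surely to a constant $\delta>0$. Choose $i_0$ with $L^{(i_0)}<L^*+\delta/2$. For large $b$, the selected index $i=i(j,b)$ is at most $i_0$. As only finitely many indices are then involved, it eventually satisfies $L^{(i)}-L^*\le\delta/2\le\delta_{j,b}$, as well as (\ref{star}). Thus $\|x^{(i)}\|_*\le S_b/(12\kappa_{j,b}^3)$.

The hypotheses of Theorem \ref{th:track} therefore hold for $y=Y-\tilde h^{(i)}$ and $x=x^{(i)}$ on $B_b$, and so on each of its subintervals. With $h=h^{(j,\tau)}$,
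\[
\Delta_I(h)=\ip{Y-h}{\bar m-h}_I+\ip{Y-h}{m-\bar m}_I\le\frac{6S_b^2}{\kappa_{j,b}}+2S_b\|m-\bar m\|_{B_b}.
\]
The first term equals $\eta_j\ell_b/2$, and the second is $o(\ell_b)$ by (\ref{freeze}).\qed

\begin{lem}\label{lem:comb}
For each $\gamma>0$ there is a nonrandom $J$ such that, almost surely, for all large $b$,
\[
\Delta_{B_b}(g^\eps)\le\frac\eps2\Lambda_b^*+2\gamma\ell_b,\qquad\mbox{where }\
\Lambda_b^*=\max_{j\le J}\max\big\{0,\Lambda_{B_b}(g^{(j)}),\Lambda_{B_b}(h^{(j)})\big\}.
\]
\end{lem}

\noindent{\bf Proof.} Put $C=(2c_\eps v_0+4)^{1/2}$, and choose $J$ with $2\eta_J+C2^{-J/2}+2^{-J}\le\gamma$. Take $b>J$ so large that Lemma \ref{lem:level} applies to all levels $j\le J$, and write $\ell=\ell_b$. Let $\Gamma_j$ be the maximum of $\Delta_I(g^{(j)})$ over the initial segments $I$ of $B_b$, including the empty one.

On an initial segment $I$ ending before $\tau_J$, we have $\|g^{(J)}-h^{(J)}\|_I^2\le2^{-J}\ell$. Also, by (\ref{id2}), $\|Y-h^{(J)}\|_I+\|m-h^{(J)}\|_I\le C\sqrt\ell$. Hence
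\[
\Delta_I(g^{(J)})\le(\eta_J+C2^{-J/2}+2^{-J})\ell .
\]
From time $\tau_J$ on, the restarted expert adds at most $\eta_J\ell$. Thus $\Gamma_J\le\gamma\ell$. Splitting at $\tau_j$ in the same way gives
\[
\Gamma_j\le\Gamma_{j+1}+\eta_j\ell\,\mathbf 1_{\{\tau_j<\infty\}},\qquad j<J .
\]

If $\tau_j=\infty$ for all $j<J$, the lemma follows. Otherwise let $j<J$ be the least index with $\tau_j<\infty$. Since $\sum_{k>j}\eta_k=\eta_j$, we have $\Gamma_{j+1}\le(\gamma+\eta_j)\ell$ and $\Gamma_1\le(\gamma+2\eta_j)\ell$. The definition of $\tau_j$ and (\ref{id1}) give
\[
2^{-j}\ell<2\|g^{(j+1)}-m\|_{B_b}^2+2\|h^{(j)}-m\|_{B_b}^2\le8\Lambda_b^*+4\gamma\ell+8\eta_j\ell .
\]
As $8\eta_j\le2^{-j}/2$, this implies $2^{-j}\ell\le16\Lambda_b^*+8\gamma\ell$. Consequently
\[
\Gamma_1\le\gamma\ell+\frac\eps{32}(16\Lambda_b^*+8\gamma\ell)\le\frac\eps2\Lambda_b^*+2\gamma\ell .
\]
\qed

\noindent{\bf Proof of Theorem \ref{th:upper}.} Fix $\gamma>0$, take $J$ from Lemma \ref{lem:comb}, and put $s=L^*+\gamma$. By (\ref{id1}) and (\ref{id2}), for all large $b$,
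\begin{equation}\label{block}
\begin{aligned}
\|g^\eps-m\|_{B_b}^2&\le(2+\eps)\Lambda_b^*+4\gamma\ell_b,\\
\|Y-g^\eps\|_{B_b}^2&\le\|e\|_{B_b}^2+\eps\Lambda_b^*+4\gamma\ell_b .
\end{aligned}
\end{equation}
If $v_{t-1}\le s$ and $d$ is a function of $Y_1^{t-1}$, then $\E\{\exp((de_t-d^2/2)/s)\mid Y_1^{t-1}\}\le1$. Bounding the maximum of exponentials by their sum, we find a nonrandom $b_0$ such that
\[
\E\{\exp(\Lambda_b^*/s)\mid Y_1^{t_b}\}\le2J+1\le\exp(\gamma\ell_b/s),\qquad b\ge b_0 .
\]
For $b_0\le a\le b$, successive conditioning and Markov's inequality give
\[
\Pb\Big\{\sum_{k=a}^b\Lambda_k^*>s(1+\gamma)\ln t_b+2\gamma\sum_{k=a}^b\ell_k\Big\}\le t_b^{-1-\gamma}\exp\big(-\gamma(b-a+1)/s\big).
\]
The right side is summable over all pairs $a\le b$. So, almost surely, only finitely many of these events occur.

Let $I=I(n,w)$ be the union of the blocks that meet $\{n-w+1,\ldots,n\}$. Its last block has $t_b<n$, and
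\begin{equation}\label{len}
w\le|I|\le w+2\eps\ln(n+2)+2 .
\end{equation}
Sum (\ref{block}) over these blocks. The finitely many early blocks contribute at most a random constant. Letting $\gamma\downarrow0$ along a sequence, we obtain, almost surely and uniformly in $w\le n$,
\begin{align}
\|g^\eps-m\|_I^2&\le(2+\eps)L^*\ln n+o(w+\ln n),\notag\\
\|Y-g^\eps\|_I^2&\le\|e\|_I^2+\eps L^*\ln n+o(w+\ln n).\label{real}
\end{align}
The first inequality proves the theorem. The second is used in Section 3.4.\qed

\subsection{Proof of Theorem \ref{th:lower}}

Write $(FY)_t=\sum_kF[k]Y_{t-k}$. Call a real polynomial $A$ \emph{stable} if $A(0)=1$ and $A$ has no zero in $|z|\le1$. We use the following standard facts on the Levinson--Szeg\H{o} recursion (see \cite{BD} and \cite[Chapter 1]{Simon}).

For a stationary Gaussian process with nonsingular covariance matrices, $e_t=(\Phi_{t-1}Y)_t$, where $\Phi_0=1$ and
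\begin{equation}\label{lev}
\Phi_k=\Phi_{k-1}+\alpha_kz^k\Phi_{k-1}^*,\qquad v_k=(1-\alpha_k^2)v_{k-1}.
\end{equation}
Every choice of $v_0>0$ and $\alpha_1,\alpha_2,\ldots\in(-1,1)$ occurs. The law of $Y_1^{k+1}$ depends only on $v_0,\alpha_1,\ldots,\alpha_k$. If $\alpha_k=0$ for $k>p$, then $\Phi_p$ is stable and the spectral density is $v_p|\Phi_p|^{-2}$. Conversely, the density $v|A|^{-2}$ with $A$ stable has $\Phi_k=A$ and $v_k=v$ for $k\ge\deg A$.

These autoregressive densities are dense in $\mathcal S$. To see this, truncate $f$ above and below, approximate $1/f$ by its Fej\'er means, and apply the Fej\'er--Riesz factorization.

\begin{lem}\label{lem:hard}
Let $g$ be a strategy, $f_0$ an autoregressive density, and $0<\gamma<1$. For all large $n$ there is $f\in\mathcal S$ with $\varrho(f,f_0)<\gamma$ and
\begin{equation}\label{hard}
\Pb_f\{Z_n(g)>2(1-\gamma)L^*\ln n\}>1-\gamma .
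\end{equation}
\end{lem}

The idea is to hide many small coefficients in the process. Around time $n/2$ their influence on $m_t$ is amplified by a factor larger than any power of $\ln n$. The earlier data cannot determine them to the precision that is then required.

\medskip
\noindent{\bf Proof.} Rescaling the data and the strategy, we may assume $f_0=|A_0|^{-2}$ with $A_0$ stable of degree $p$. Throughout, $n$ is large and
\[
N=\lceil n/2\rceil,\quad M=\lfloor n/8\rfloor,\quad T=\lfloor n/\ln^2n\rfloor,\quad q=\lceil\sqrt{\ln n}\,\rceil,\quad a=q^{-2/3}.
\]
Put $G=(1+a)^q$ and $v_*=(1-a^2)^q$. Then $v_*\to1$. Also $\ln G\sim(\ln n)^{1/6}$, so $G$ outgrows every power of $\ln n$.

\smallskip
\noindent{\it Step 1: a random process law.} For $\theta=(\theta_j)_{M<j\le2M}$, let $\Theta(z)=\sum_j\theta_jz^j$. Expand $\theta$ in the real orthonormal discrete Fourier basis of $\R^M$. Let its coordinates in that basis be independent, each with density $\beta^{-1}\cos^2(\pi x/2\beta)$ on $[-\beta,\beta]$, where $\beta=M^{-1/2}\ln^{-3}n$. This prior is familiar from the van Trees inequality \cite{GiLe}. Each coordinate has Fisher information $\pi^2/\beta^2$.

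A sum of $M$ consecutive powers of $e^{\mathrm i\omega}$ has modulus at most $\min\{M,1/|\sin(\omega/2)|\}$. Summing over the Fourier frequencies, we get
\[
\|\Theta\|_\infty=O(\beta\sqrt M\ln M),\qquad\mbox{so that}\quad\|\Theta\|_\infty\le1/\ln n,
\]
on the support of the prior. Thus $A=A_0(1+\Theta)$ is stable, of degree less than $N$.

Take the parameters $v_0,\alpha_1,\alpha_2,\ldots$ of the density $|A|^{-2}$, and change the zero values $\alpha_N,\ldots,\alpha_{N+q-1}$ to $a$. Call the resulting density $f_\theta$. It has $L^*=v_*$. The vector $X=Y_1^N$ has the same law under $f_\theta$ as under $|A|^{-2}$.

The function $\phi=f_\theta|A|^2$ therefore satisfies $\int\phi=1$ and $\int\ln\phi=\ln v_*$. Pinsker's inequality gives $\|\phi-1\|_1^2\le-2\ln v_*$, and moreover $\|\ln\phi\|_1\le2\|\phi-1\|_1-\ln v_*$. Since $|A|^{-2}\to f_0$ uniformly,
\begin{equation}\label{close}
\varrho(f_\theta,f_0)\to0\quad\mbox{uniformly in }\theta .
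\end{equation}
From now on $\Pb$ is the joint law of $\theta$ and $Y_1^{N+T}$.

\smallskip
\noindent{\it Step 2: the innovations are affine in $\theta$.} By (\ref{lev}), $\Phi_{N-1+i}=C_iA+z^ND_iA^*$ for $0\le i\le q$, where $C_0=1$, $D_0=0$ and
\[
C_{i+1}=C_i+az^iD_i^*,\qquad D_{i+1}=D_i+az^iC_i^* .
\]
For $i\ge1$ these polynomials have degree less than $i$. Their coefficients are nonnegative and nondecreasing in $i$, and $C_i(1)\pm D_i(1)=(1\pm a)^i$. In particular,
\begin{equation}\label{gain}
C_q(1)+D_q(1)=G,\qquad\|C_q\|_2\ge G/(2\sqrt q).
\end{equation}
Let $U=A_0Y$ and $V=A_0^*Y$. For $1\le s\le T$, the vectors
\[
\bu_s=(U_{N+s-j})_{M<j\le2M},\qquad\bv_s=(V_{s+j})_{M<j\le2M}
\]
are functions of $X$ alone. With $i=\min(s,q)$,
\begin{equation}\label{aff}
e_{N+s}=\sum_{l<i}C_i[l]\big(U_{N+s-l}+\ip\theta{\bu_{s-l}}\big)+\sum_{l<i}D_i[l]\big(V_{s-l}+\ip\theta{\bv_{s-l}}\big).
\end{equation}
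The variance of $e_{N+s}$ is $(1-a^2)^i\in[v_*,1]$, which does not depend on $\theta$.

\smallskip
\noindent{\it Step 3: shifts that act on one short interval.} Let $K=\lfloor T/q\rfloor-1$ and $H=\sqrt{(2-\gamma)\ln n}$. For $1\le k\le K$ put
\[
s_k=kq+1,\qquad I_k=\{N+s_k,\ldots,N+s_k+q-1\},\qquad\sigma_k=\frac cM\bu_{s_k},
\]
where $c=H/\|C_q\|_2\le2\sqrt qH/G$. With the data fixed, replacing $\theta$ by $\theta+\sigma_k$ adds a vector $\psi_k$ to $(e_t)_{N<t\le N+T}$. By (\ref{aff}), $\psi_k$ depends only on $X$. Define $\psi_k^0(N+s)=c\,C_q[s-s_k]$. This vector is supported on $I_k$ and has norm $H$. We claim that
\begin{equation}\label{leak}
\max_k\E\|\psi_k-\psi_k^0\|^2\to0 .
\end{equation}

Given $\theta$, we may compute under the density $|A|^{-2}$. Then $U$ and $V$ have spectral density $|1+\Theta|^{-2}\le4$, and their cross-spectral density has the same modulus. The vectors $\bu_s,\bv_s$ thus have covariance matrices of norm at most $4$. By the Gaussian fourth moment formula, the inner product of any two of them has variance at most $32M$.

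The mean of $\ip{\bu_s}{\bu_{s_k}}/M$ is the autocovariance of $U$ at lag $s-s_k$. By Parseval's identity, this sequence is within $O(1/\ln n)$ of $\mathbf 1_{\{s=s_k\}}$ in $\ell^2$. The mean of $\ip{\bv_s}{\bu_{s_k}}$ is a sum of cross-covariances at $M$ distinct lags, so it is $O(\sqrt M)$. Altogether,
\[
\E\sum_{s\le T}\bigg[\Big(\frac{\ip{\bu_s}{\bu_{s_k}}}M-\mathbf 1_{\{s=s_k\}}\Big)^2+\Big(\frac{\ip{\bv_s}{\bu_{s_k}}}M\Big)^2\bigg]=O\Big(\frac1{\ln^2n}+\frac TM\Big).
\]
Insert this in (\ref{aff}), bound the coefficients of $C_i,D_i$ by those of $C_q,D_q$, and use Young's inequality with (\ref{gain}). The result is
\[
\E\|\psi_k-\psi_k^0\|^2=O(c^2G^2/\ln^2n)=O(qH^2/\ln^2n),
\]
which proves (\ref{leak}).

\smallskip
\noindent{\it Step 4: the cost of a shift.} Let $\varphi(\theta,x)$ be the square root of the joint density of $(\theta,X)$, extended by zero. It is Lipschitz in $\theta$ for each $x$. Since $|\partial_{\theta_j}\ln|A|^{-2}|\le4$, the covariance matrix $\Sigma$ of $X$ satisfies $-4\Sigma\preceq\partial_{\theta_j}\Sigma\preceq4\Sigma$. So the Fisher information of $X$ about $\theta_j$, which equals $\frac12{\rm tr}\{(\Sigma^{-1}\partial_{\theta_j}\Sigma)^2\}$, is at most $8N$. Hence
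\[
\iint\|\nabla_\theta\varphi\|^2\,d\theta\,dx=O(M/\beta^2+MN)=O(n^2\ln^6n).
\]

Let $\mathcal X$ be the set of $x$ for which $|\sum_{p<t\le N}U_tz^t|^2\le n\ln^2n$ at all $2N$-th roots of unity. Given $\theta$, the real and imaginary parts of these sums are centered normal with variance at most $4N$. Thus $\Pb\{X\in\mathcal X\}\to1$. For $\zeta\in\R^M$, the numbers $\ip\zeta{\bu_s}$ are distinct coefficients of the polynomial $(\sum_j\zeta_jz^j)(\sum_{p<t\le N}U_tz^t)$, whose degree is below $2N$. On $\mathcal X$, the discrete Parseval identity therefore gives $\sum_k\ip\zeta{\bu_{s_k}}^2\le\|\zeta\|^2n\ln^2n$.

For fixed $x$ the shift $\sigma_k$ is constant in $\theta$. So, for either sign,
\begin{align*}
\frac1K\sum_k\int_{\mathcal X}\!\int\big(\varphi(\theta\pm\sigma_k,x)-\varphi(\theta,x)\big)^2d\theta\,dx
&\le\frac1K\sum_k\int_{\mathcal X}\!\int\ip{\nabla_\theta\varphi}{\sigma_k}^2d\theta\,dx\\
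&=O\Big(\frac{c^2n\ln^8n}K\Big).
\end{align*}
The last quantity is at most a power of $\ln n$ divided by $G^2$, and so tends to $0$. Wherever $\varphi(\theta\pm\sigma_k,x)<\varphi(\theta,x)/2$, the integrand on the left is at least $\varphi(\theta,x)^2/4$. It follows that
\begin{equation}\label{cheap}
\frac1K\sum_k\Pb\big\{\varphi^2(\theta\pm\sigma_k,X)<\tfrac14\varphi^2(\theta,X)\big\}\to0 .
\end{equation}

The same shift multiplies the conditional density of $Y_{N+1}^{N+T}$ by
\[
\exp\Big(\mp\sum_t\frac{e_t\psi_k(t)}{v_{t-1}}-\sum_t\frac{\psi_k(t)^2}{2v_{t-1}}\Big).
\]
Given $(\theta,X)$, the first sum is centered normal with variance at most $\|\psi_k\|^2/v_*$. By (\ref{leak}), with probability tending to $1$ uniformly in $k$, this factor is at least
\[
\exp\big(-H^{3/2}-(H+1)^2/(2v_*)\big)=n^{-1+\gamma/2+o(1)}.
\]
Let $F(\theta,y)$ be the joint density of $(\theta,Y_1^{N+T})$. Let $\mathcal A_k$ be the set on which $\|\psi_k-\psi_k^0\|\le1$ and, for both signs,
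\[
F(\theta\pm\sigma_k,y)\ge n^{-1+\gamma/3}F(\theta,y).
\]
Combining the last estimate with (\ref{leak}) and (\ref{cheap}), we obtain $K^{-1}\sum_k\Pb(\mathcal A_k^c)\to0$.

\smallskip
\noindent{\it Step 5: counting.} Let $\mathcal E$ be the event that $\|g-m\|_{I_k}\le H-3$ for all $k$. Let $\mathcal E_k$ be the event that $k$ is the one and only index with $\|g-m\|_{I_k}>H-2$. The events $\mathcal E_k$ are disjoint.

The maps $(\theta,y)\mapsto(\theta\pm\sigma_k,y)$ preserve Lebesgue measure. They leave the forecasts unchanged and add $\pm\psi_k$ to $g-m$. Consider a point of $\mathcal E\cap\mathcal A_k$. For at least one sign, the error on $I_k$ becomes at least $\|\psi_k\|_{I_k}\ge H-1$. On each other interval it remains at most $H-2$. Thus one of the two maps sends the point into $\mathcal E_k$, and
\[
n^{-1+\gamma/3}\,\Pb(\mathcal E\cap\mathcal A_k)\le2\Pb(\mathcal E_k).
\]
Summing over $k$ and using $K=n^{1-o(1)}$, we get
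\[
\Pb(\mathcal E)\le\frac{2n^{1-\gamma/3}}K+\frac1K\sum_k\Pb(\mathcal A_k^c)\to0 .
\]
Hence for large $n$ some $\theta$ has $\Pb_{f_\theta}(\mathcal E)<\gamma$. Outside $\mathcal E$ we have $Z_n(g)>(H-3)^2>2(1-\gamma)v_*\ln n$. Together with (\ref{close}), this proves the lemma.\qed

\noindent{\bf Proof of Theorem \ref{th:lower}.} For fixed $n$, the density of $Y_1^n$, the coefficients of $m_1,\ldots,m_n$, and $L^*$ depend continuously on $f\in\mathcal S$. The event in (\ref{hard}) is defined by a strict inequality. By Fatou's lemma, its probability is lower semicontinuous in $f$.

Let $\mathcal O_k$ be the set of $f$ for which (\ref{hard}) holds with $\gamma=2^{-k}$ for some $n\in\mathcal N$, $n\ge k$. This set is open, and it is dense by Lemma \ref{lem:hard}. By Baire's theorem, $\bigcap_k\mathcal O_k$ is a dense $G_\delta$. For $f$ in this intersection, the Borel--Cantelli lemma shows that all but finitely many of the corresponding events occur almost surely.\qed

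\subsection{Proof of Theorem \ref{th:law} and Corollary \ref{cor}}

(a) The first bound is immediate from Theorem \ref{th:upper}. For the second, let $I=I(n,w_n)$. By (\ref{len}), $w_n\le|I|\le(1+2\eps\lambda+o(1))w_n$. For $\lambda'>\lambda$, Chernoff's bound gives
\[
\Pb\{\chi^2_{|I|}>\xi(\lambda')|I|\}\le\exp(-\lambda'w_n),
\]
which is summable in $n$. Since $v_t\to L^*$, we get $\limsup_n\|e\|_I^2/|I|\le\xi(\lambda)L^*$ almost surely. By (\ref{real}),
\[
\limsup_nL_{n,w_n}(g^\eps)\le(1+2\eps\lambda)\xi(\lambda)L^*+\eps\lambda L^*\le(1+3\eps\lambda)\xi(\lambda)L^* .
\]

(b) Apply Theorem \ref{th:lower} with a set $\mathcal N$ along which $(\ln n)/w_n\to\lambda$. Let $I$ attain the maximum in $Z_n(g)$. Working leftward from its right end, cover $I$ by disjoint windows $(t-w_t,t]$ with $t\in I$. Their total length is at most $|I|+w_n$. Hence some $t\in(n/2,n]$ has
\[
R_{t,w_t}(g)\ge\frac{Z_n(g)}{w_n+\lceil\sqrt{\ln n}\,\rceil}.
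\]
The upper limit of the right side along $\mathcal N$ is at least $2\lambda L^*$, also when $\lambda=\infty$.

(c) Given $Y_1^{t-1}$, the variable $Y_t-g_t$ is normal with variance at least $L^*$. Its square is therefore stochastically larger than $L^*\chi_1^2$. The conditional quantile transform yields independent $\chi_1^2$ variables $W_t$ with $(Y_t-g_t)^2\ge L^*W_t$.

If $\lambda=0$, the window averages of the $W_t$ tend to $1$ almost surely, by Chernoff's bounds. Thus
\begin{equation}\label{liminf}
\liminf_nL_{n,w_n}(g)\ge L^* .
\end{equation}
If $\lambda>0$, we argue as in \cite{ER}. Take $0<\lambda_1<\lambda_2<\lambda_3<\lambda$. By Cram\'er's theorem there is $c_0>0$ such that $\Pb\{\chi_k^2\ge k\xi(\lambda_1)\}\ge c_0\exp(-\lambda_2k)$ for all $k\ge1$. Infinitely many $n$ satisfy $w_n\le(\ln n)/\lambda_3$. For such $n$ there are at least $n/(2w_n)$ disjoint windows $(t-w_t,t]$ with $n/2<t\le n$. On each of them, independently, the average of the $W_s$ reaches $\xi(\lambda_1)$ with probability at least $c_0n^{-\lambda_2/\lambda_3}$. The probability that this happens on at least one of them tends to $1$ along these $n$. So it happens infinitely often, almost surely. Letting $\lambda_1\uparrow\lambda$ proves (c).

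For the corollary, the case $\lambda=0$ follows from (a) and (\ref{liminf}), the latter being trivial when $L^*=0$. The case $\lambda>0$ follows from (b) and (c), since then $\xi(\lambda)>1$.\qed

\end{document}
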